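# A Direct Proof of Le Cam's Formula for the Minimax Variance

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider an experiment $\mathcal E=\{P_\theta;\theta\in\Theta\}$ dominated by a $\sigma$-finite measure, and a real function $\gamma$ on $\Theta$. How small can $\sup_\theta \mathrm{Var}_\theta T$ be when the estimate $T$ must satisfy $E_\theta T=\gamma(\theta)$ for every $\theta$?

For the variance at a single point, the answer goes back to Barankin [1949] and Stein [1950]. Kiefer [1952] wrote the corresponding lower bound in terms of pairs of priors. The minimax question was answered by Le Cam in Section 6 of his report *On the variance of estimates with prescribed expectations*. The value is

$$\sup_{\mu,\nu}\left\{\frac{\left(\int\gamma\,d\mu-\int\gamma\,d\nu\right)^2}{\int (dP_\mu-dP_\nu)^2/dP_\lambda}-\mathrm{Var}(\gamma|\lambda)\right\},\qquad \lambda=\tfrac12(\mu+\nu),$$

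where $\mu,\nu$ are priors with finite support and $P_\mu=\int P_\theta\,\mu(d\theta)$.

The Schwarz inequality shows that this is a lower bound. The difficulty is to find an estimate that reaches it, and Le Cam does so in four stages. He solves Barankin's problem for each prior. He applies a minimax theorem on each finite subset of $\Theta$, using weak compactness of a set of estimates. He extends the resulting estimates to linear functionals on a space of measures and takes their limit along an ultrafilter. Finally he turns that limit back into a measurable function, by piecing together representatives on an increasing sequence of bands.

The proof given here needs none of these stages. We take a maximizing sequence for one explicit function and attach to each term a ratio of densities. An identity for the weighted mean of two numbers shows that the ratios converge. The same identity, with Fatou's lemma, shows that the limit has the right expectation and variance at every $\theta$. Beyond elementary integration theory, the only result quoted is the lemma of Halmos and Savage [1949] on dominated families, which Le Cam also uses.

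We know of no proof of the exact formula other than Le Cam's. The closest later work seems to be that of Polyanskiy and Wu [2019]. They dualize a two point $\chi^2$ bound by the minimax theorem of Fan [1953], over a compact set of priors, and obtain minimax quadratic risks up to constant factors.

Several of our devices are borrowed. Proving that an extremizing sequence converges by looking at midpoints is the classical argument for projections in Hilbert space, as in Riesz [1934]. Perturbing an approximate maximizer is in the spirit of Ekeland [1974]. The passage to priors with midpoint $\lambda$ is a variant of Lemma 4, Section 4, of Le Cam's report.

Section 2 constructs the estimate. Section 3 derives the formula in both of its forms, which are Theorems 3 and 4 of Le Cam's Section 6. Section 4 lets the expectation range over a compact convex class and recovers his Theorems 1 and 2. It is not needed for the formula.

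## 2. Construction of an estimate.

Throughout, $\Theta$ is an arbitrary nonempty set and the probability measures $P_\theta$ are dominated by a $\sigma$-finite measure. An estimate is a real measurable function.

A *weight* is a real function $\alpha$ on $\Theta$ with finite support. Put $P_\alpha=\sum\alpha_\theta P_\theta$ and $\langle\gamma,\alpha\rangle=\sum\alpha_\theta\gamma(\theta)$. The unit mass at $\theta$ is $\delta_\theta$, and $\mathcal M$ is the set of nonnegative weights of sum one. Write $\alpha\ll\lambda$ if $\lambda$ is a nonnegative weight and $\alpha$ vanishes wherever $\lambda$ does. Then $|\alpha|$ is at most a multiple of $\lambda$, so $dP_\alpha/dP_\lambda$ is bounded and

$$I(\alpha,\lambda)=\int\Big(\frac{dP_\alpha}{dP_\lambda}\Big)^2dP_\lambda<\infty .$$

We shall use twice the following identity, valid for real $x,y$ and $h>0$, $k\ge0$:

$$hx^2+ky^2-\frac{(hx+ky)^2}{h+k}=\frac{hk}{h+k}\,(x-y)^2. \tag{1}$$

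**Lemma 1** *Let $\gamma$ and $\rho\ge0$ be real functions on $\Theta$ such that*

$$2\langle\gamma,\alpha\rangle-I(\alpha,\lambda)\le\langle\rho,\lambda\rangle\qquad\text{for all }\lambda\in\mathcal M,\ \alpha\ll\lambda. \tag{2}$$

*Then some estimate $T$ satisfies $E_\theta T=\gamma(\theta)$ and $E_\theta T^2\le\rho(\theta)$ for all $\theta$.*

**Proof** By homogeneity, (2) holds for all pairs $\alpha\ll\lambda$, whatever the sum of $\lambda$.

The Halmos–Savage lemma states that a dominated family contains a sequence $P_{\theta_1},P_{\theta_2},\dots$ whose common null sets are null for every $P_\theta$. Put $c_j=2^{-j}/(1+\rho(\theta_j))$ and $Q=\sum_j c_jP_{\theta_j}$. This finite measure dominates $\mathcal E$. Let $f_\theta=dP_\theta/dQ$ and $f_\alpha=\sum\alpha_\theta f_\theta$. For $\alpha\ll\lambda$ define

$$\Phi(\alpha,\lambda)=2\langle\gamma,\alpha\rangle-\langle\rho,\lambda\rangle-\int\frac{f_\alpha^2}{1+f_\lambda}\,dQ .$$

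*(a) The function $\Phi$ is bounded above.* Apply (2) to $\alpha$ and $\lambda+\sum_{j\le N}c_j\delta_{\theta_j}$. With $0/0=0$, this gives

$$2\langle\gamma,\alpha\rangle-\langle\rho,\lambda\rangle-\int\frac{f_\alpha^2}{\sum_{j\le N}c_jf_{\theta_j}+f_\lambda}\,dQ\le\sum_{j\le N}c_j\rho(\theta_j)\le1 .$$

The integrands are at most $f_\alpha^2/f_\lambda$, which is integrable, and $\sum_jc_jf_{\theta_j}=1$ almost everywhere. Letting $N\to\infty$ yields $\Phi\le1$.

We may therefore put $\epsilon_n=2^{-n}$ and choose pairs $(\alpha_n,\lambda_n)$ at which $\Phi$ is within $\epsilon_n^2$ of its supremum. Set

$$h_n=1+f_{\lambda_n}\ge 1,\qquad T_n=f_{\alpha_n}/h_n .$$

*(b) The $T_n$ converge.* At the midpoint of $(\alpha_n,\lambda_n)$ and $(\alpha_{n+1},\lambda_{n+1})$, the value of $\Phi$ exceeds the average of its two end values by at most $\epsilon_n^2$. Computing this excess by (1), we get

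$$\epsilon_n^2\ge\frac12\int\frac{h_nh_{n+1}}{h_n+h_{n+1}}(T_n-T_{n+1})^2dQ\ge\frac14\int(T_n-T_{n+1})^2dQ .$$

Thus $\sum_n\|T_n-T_{n+1}\|_{L_2(Q)}<\infty$, and $T_n$ converges $Q$-almost everywhere to an estimate $T$.

*(c) The limit has the required moments.* Fix $\theta\in\Theta$ and $a\in\mathbb R$. Adding $\epsilon_n(a\delta_\theta,\delta_\theta)$ to $(\alpha_n,\lambda_n)$ increases $\Phi$ by at most $\epsilon_n^2$. By (1), with $x=T_n$, $y=a$, $h=h_n$ and $k=\epsilon_nf_\theta$, the increase is exactly

$$\epsilon_n\Big\{2a\gamma(\theta)-\rho(\theta)-a^2+\int\frac{h_n}{h_n+\epsilon_nf_\theta}\,(T_n-a)^2\,dP_\theta\Big\}.$$

So the expression in braces is at most $\epsilon_n$. Since $h_n\ge1$, the fraction in it tends to $1$, and Fatou's lemma gives

$$E_\theta(T-a)^2\le\rho(\theta)-2a\gamma(\theta)+a^2 .$$

For $a=0$ this reads $E_\theta T^2\le\rho(\theta)$. We can then expand the square and obtain $2a[\gamma(\theta)-E_\theta T]\le\rho(\theta)-E_\theta T^2$ for every real $a$. This forces $E_\theta T=\gamma(\theta)$. ∎

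**Remark** The function $\Phi$ is the Lagrange dual of the problem of minimizing $\int T^2dQ$ under the constraints of the lemma. This explains its choice, but the proof uses no duality theorem and does not require $\Phi$ to attain its supremum.

## 3. The formula for the minimax variance.

Let $m(\gamma)$ be the infimum of $\sup_\theta\mathrm{Var}_\theta T$ over estimates with $E_\theta T=\gamma(\theta)$ for all $\theta$. An empty infimum is $+\infty$. For $\lambda\in\mathcal M$ put $\mathrm{Var}(\gamma|\lambda)=\langle\gamma^2,\lambda\rangle-\langle\gamma,\lambda\rangle^2$. For $\mu,\nu\in\mathcal M$ put

$$R(\mu,\nu)=\frac{\langle\gamma,\mu-\nu\rangle^2}{I(\mu-\nu,\lambda)},\qquad\lambda=\tfrac12(\mu+\nu),$$

with $0/0=0$ and $x/0=+\infty$ for $x>0$.

**Theorem 1** (Le Cam) *For every real function $\gamma$ on $\Theta$,*

$$m(\gamma)=\sup_{\mu,\nu\in\mathcal M}\Big\{R(\mu,\nu)-\mathrm{Var}\big(\gamma\,\big|\,\tfrac12(\mu+\nu)\big)\Big\}.$$

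*When this value is finite, some estimate attains it.*

**Proof** Call the right side $v$. Taking $\mu=\nu=\delta_\theta$ shows that $v\ge0$.

Let $T$ have expectation $\gamma$ and finite variances, and let $\lambda=\frac12(\mu+\nu)$. Under $P_\lambda$, the function $Z=dP_{\mu-\nu}/dP_\lambda$ has mean zero and variance $I(\mu-\nu,\lambda)$. Its covariance with $T$ is $\langle\gamma,\mu-\nu\rangle$. By the Schwarz inequality,

$$R(\mu,\nu)\le\mathrm{Var}(T|P_\lambda)=\sum\lambda_\theta\mathrm{Var}_\theta T+\mathrm{Var}(\gamma|\lambda).$$

Hence $v\le m(\gamma)$.

Now suppose $v<\infty$. By Lemma 1 it is enough to check (2) for $\rho=v+\gamma^2$. Given $\lambda\in\mathcal M$ and $\alpha\ll\lambda$, write $\alpha=c\lambda+\beta$ with $\sum\beta_\theta=0$. Then $I(\alpha,\lambda)=c^2+I(\beta,\lambda)$. For small $\epsilon>0$ the weights $\lambda\pm\epsilon\beta$ belong to $\mathcal M$ and have midpoint $\lambda$. The definition of $v$ therefore gives

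$$\langle\gamma,\beta\rangle^2\le[v+\mathrm{Var}(\gamma|\lambda)]\,I(\beta,\lambda).$$

Since $2\sqrt{xy}\le x+y$, it follows that

$$2\langle\gamma,\beta\rangle-I(\beta,\lambda)\le v+\mathrm{Var}(\gamma|\lambda).$$

Adding the inequality $2c\langle\gamma,\lambda\rangle-c^2\le\langle\gamma,\lambda\rangle^2$ yields (2). ∎

**Remark** Le Cam assumes $m(\gamma)<\infty$ and works with pairs such that $P_\mu\ne P_\nu$. Under that assumption the other pairs contribute $-\mathrm{Var}(\gamma|\lambda)\le0$. A pair $\delta_s,\delta_t$ with $P_s\neq P_t$ contributes a nonnegative amount, because $|Z|\le2$. Thus our supremum equals his whenever the $P_\theta$ are not all the same.

The second form of the result follows at once.

**Corollary** *Assume $m(\gamma)<\infty$. For $\mu,\nu\in\mathcal M$ with midpoint $\lambda$, let $T_{\mu,\nu}$ minimize $\mathrm{Var}(T|P_\lambda)$ under the single constraint $\int T\,dP_{\mu-\nu}=\langle\gamma,\mu-\nu\rangle$. Then*

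$$m(\gamma)=\sup_{\mu,\nu}\tfrac12\big\{\mathrm{Var}(T_{\mu,\nu}|P_\mu)+\mathrm{Var}(T_{\mu,\nu}|P_\nu)-\mathrm{Var}(\gamma|\mu)-\mathrm{Var}(\gamma|\nu)\big\}.$$

**Proof** By the equality case of the Schwarz inequality, the constrained minimum is $R(\mu,\nu)$ and is reached at a multiple of $Z$. With $d=\langle\gamma,\mu-\nu\rangle$, one therefore has

$$R(\mu,\nu)=\tfrac12\big[\mathrm{Var}(T_{\mu,\nu}|P_\mu)+\mathrm{Var}(T_{\mu,\nu}|P_\nu)\big]+\tfrac14d^2,$$

$$\mathrm{Var}(\gamma|\lambda)=\tfrac12\big[\mathrm{Var}(\gamma|\mu)+\mathrm{Var}(\gamma|\nu)\big]+\tfrac14d^2 .$$

Subtract and apply Theorem 1. ∎

## 4. Expectations in a convex class.

Let $\mathcal D$ be a nonempty convex set of real functions on $\Theta$, compact in the product topology. Put $m=\inf_{\gamma\in\mathcal D}m(\gamma)$.

For a nonempty finite $F\subset\Theta$, let $U_F$ consist of the estimates $T$ such that, for some $\gamma\in\mathcal D$, one has $E_\theta T^2<\infty$ and $E_\theta T=\gamma(\theta)$ for all $\theta\in F$. For such $F$, and for $\lambda\in\mathcal M$, define

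$$b(F)=\inf_{T\in U_F}\max_{\theta\in F}\mathrm{Var}_\theta T,\qquad B(\lambda)=\inf_{T\in U_{\operatorname{supp}\lambda}}\sum\lambda_\theta\mathrm{Var}_\theta T .$$

Sums over $\theta$ in this section run over the support of $\lambda$.

**Theorem 2** (Le Cam) *One has*

$$m=\sup_Fb(F)=\lim_Fb(F)=\sup_{\lambda\in\mathcal M}B(\lambda),$$

*the limit being along the finite sets ordered by inclusion. When $m$ is finite, some estimate attains it.*

**Proof** The definitions show that $b$ is increasing and that $B(\lambda)\le b(\operatorname{supp}\lambda)\le m$. So we may suppose that $v=\sup_\lambda B(\lambda)$ is finite. By Lemma 1, it remains to find one $\gamma\in\mathcal D$ that satisfies (2) with $\rho=v+\gamma^2$.

Let $Y$ be the convex set of pairs $y=(\beta,\lambda)$ with $\lambda\in\mathcal M$ and $\beta\ll\lambda$. For $T\in L_2(P_\lambda)$ put

$$L(T,\gamma,y)=\sum\big\{\lambda_\theta E_\theta[T-\gamma(\theta)]^2-2\beta_\theta E_\theta[T-\gamma(\theta)]\big\}.$$

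Write $\alpha_\theta=\beta_\theta+\gamma(\theta)\lambda_\theta$. Completing the square shows that $L$ is smallest at the bounded estimate $T=dP_\alpha/dP_\lambda$, where it equals

$$G(\gamma,y)=2\langle\gamma,\alpha\rangle-I(\alpha,\lambda)-\langle\gamma^2,\lambda\rangle .$$

Thus we need a $\gamma\in\mathcal D$ with $G(\gamma,y)\le v$ for all $y\in Y$.

The function $G$ is continuous in $\gamma$, being a polynomial in finitely many of its values. It is the minimum of $L$ over bounded $T$, and $L$ is convex in $(T,\gamma)$ and affine in $y$. Hence $G$ is convex in $\gamma$ and concave in $y$. If $T$ has expectation $\gamma$ on the support of $\lambda$, then $L=\sum\lambda_\theta\mathrm{Var}_\theta T$. Therefore

$$\min_{\gamma\in\mathcal D}G(\gamma,y)\le B(\lambda)\le v\qquad\text{for every }y\in Y. \tag{3}$$

Since $\mathcal D$ is compact, it suffices to satisfy finitely many inequalities $G(\gamma,y_i)\le v$ at a time. Let $\gamma_0$ minimize $\sum_i[G(\gamma,y_i)-v]_+^2$ on $\mathcal D$, and put $w_i=[G(\gamma_0,y_i)-v]_+$. For $\gamma\in\mathcal D$ and $0<t<1$, minimality and convexity give

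$$\sum_iw_i^2\le\sum_i\big[(1-t)G(\gamma_0,y_i)+tG(\gamma,y_i)-v\big]_+^2,$$

with equality at $t=0$. Differentiating there, we obtain

$$\sum_iw_i[G(\gamma,y_i)-v]\ge\sum_iw_i[G(\gamma_0,y_i)-v]=\sum_iw_i^2\qquad\text{for all }\gamma\in\mathcal D .$$

If some $w_i$ were positive, then by concavity the point $y=\sum w_iy_i/\sum w_i$ would violate (3). So all the $w_i$ vanish, and $\gamma_0$ satisfies the given inequalities. ∎

**Remark** The last paragraph proves a special case of the theorem of Fan [1953]. The use of squared positive parts for this purpose is found in Nikaidô [1959]; see also Calder [2025]. Here it serves only to select $\gamma$, and the only compactness involved is the one assumed for $\mathcal D$.

## References

Barankin, E.W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* **20**, 477–501.

Calder, J. (2025). An elementary proof of a minimax theorem. arXiv:2511.19416.

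Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* **47**, 324–353.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42–47.

Halmos, P.R. and Savage, L.J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* **20**, 225–241.

Kiefer, J. (1952). On minimum variance estimators. *Ann. Math. Statist.* **23**, 627–629.

Le Cam, L. On the variance of estimates with prescribed expectations. Technical Report 393, Department of Statistics, University of California, Berkeley.

Nikaidô, H. (1959). On a method of proof for the minimax theorem. *Proc. Amer. Math. Soc.* **10**, 205–212.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Riesz, F. (1934). Zur Theorie des Hilbertschen Raumes. *Acta Sci. Math. (Szeged)* **7**, 34–38.

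Stein, C. (1950). Unbiased estimates with minimum variance. *Ann. Math. Statist.* **21**, 406–415.
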